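\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{coro}[thrm]{Corollary}
\newtheorem{lmma}[thrm]{Lemma}
\newtheorem{remk}[thrm]{Remark}

\newcommand{\bbe}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Variance of two-scales estimators for a noisy subordinated Brownian motion via an orthogonal decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the variance expansions for the four subsampling estimators that \citet{FL} proposed for the volatility and kurtosis of a subordinated Brownian motion observed with white noise. Each estimator is split into orthogonal signal, noise, and interaction parts, and one argument then covers all four. The expansions are not correct as originally printed, so we prove them in corrected form, under the original hypotheses and with errors that are uniform in the sample size, the horizon $T$, and the number $K$ of subsamples. It follows that the mean-squared errors cannot be $o(T^{-1})$, and that the optimal $K$ for both bias corrected estimators is of order $\delta^{-2/3}$, where $\delta$ is the time between observations.
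\end{abstract}

\section{Introduction}

In this paper, we compute the variances of the estimators introduced by \citet{FL}, hereafter FL, for a subordinated Brownian motion under additive microstructure noise. The model has a volatility parameter $\sigma$ and a kurtosis parameter $\kappa$, and is observed at $n+1$ equally spaced times in $[0,T]$. The estimators average realized variations of order $2$ or $4$ over $K$ sparse grids, and their bias is removed by means of the variations over the full grid.

The main results of FL are four variance expansions, from which $K$ is selected. They are Theorem 4.3, Proposition 4.5, Theorem 4.6, and Theorem 4.7 there.\footnote{All statements and numbers quoted from FL refer to the arXiv version of February 2017.} The last and hardest concerns the bias corrected kurtosis estimator $\hat{\bar\kappa}_{n,K}$, and asserts that
\begin{equation}\label{Printed}
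\Var(\hat{\bar\kappa}_{n,K})=\frac{64}{5}\frac{T^2K^3}{n^3}+\frac{2n\,e}{9\sigma^8K^2T^2}+\text{higher order terms},
\end{equation}
where $e=\Var((\eps_1-\eps_0)^4)$ and the $\eps_j$ are the noise variables. This formula is false as printed, and the other three also need amendments (see Section \ref{Compare}). What we prove is the corrected form of each. In place of \eqref{Printed}, we obtain
\begin{equation}\label{Corrected}
\Var(\hat{\bar\kappa}_{n,K})=\Big(1+O\Big(\frac1K+\frac Kn\Big)\Big)\left\{\frac1T\,P\Big(\frac{KT}{n}\Big)+\frac{2n\,(e-2g)}{9\sigma^8K^2T^2}\right\},
\end{equation}
where $g=\Cov((\eps_1-\eps_0)^4,(\eps_2-\eps_1)^4)$, and $P$ is an explicit cubic with $P(0)>0$ and leading coefficient $32/5$. The error bound holds for all $n$, $K$, and $T$ for which the estimator is defined.

Two-scales estimation originates with \citet{ZMA}, who treated the quadratic variation of a continuous It\^o process. In that setting, the separation into signal, noise, and cross terms is standard, and so is the cancellation of $\sum\eps_j^2$ between scales; see \citet[Section 2]{Zhang}. \citet{Oomen} studied a bias corrected realized variance in a pure-jump model. For the fourth-order estimators considered here, the only earlier derivation known to us is that of FL, who expand the covariances between pairs of grids, and then between the two scales, separately for each estimator.

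Our argument carries the quadratic picture over to fourth powers. It rests on the observation that the whole bias correction is a sum of conditional expectations: each short increment is completed, by an independent copy of the process, to the length of a long one. Given the noise, the two scales therefore involve the same kernel, and their linear parts cancel. No covariance between the scales has to be expanded, and the only substantial moment calculation is the variance of one quartic polynomial. The tools are classical. We use the orthogonal decomposition of \citet{Hoeffding} (see also \citealp{ES}), in the way it is applied to incomplete and weighted $U$-statistics \citep{Blom,WPR}. The polynomials that complete the increments are time--space harmonic polynomials (cf.\ \citealp{SU}), and the device of isolating the common part of two overlapping increments appears in FL. All that we need from these ideas is proved below.

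Section \ref{Model} fixes the model. Section \ref{Estimators} presents the estimators, the main theorem, and the resulting choice of $K$. Section \ref{Compare} compares these with the formulas and simulations of FL. The proofs are in the Appendix.

\section{The model and the observations}\label{Model}

As in Section 4 of FL, let $X_t=\sigma W(\tau_t)$, where $\sigma>0$, $W$ is a standard Brownian motion, and $\tau$ is an independent subordinator with
\[
\bbe\tau_t=t,\qquad \Var(\tau_t)=\kappa t,\quad\kappa>0,\qquad \bbe\tau_1^4<\infty .
\]
Then $X$ is a symmetric L\'evy process. Let $c_k$ be the $k$-th cumulant of $X_1$. Since $\bbe e^{iuX_1}=\bbe e^{-\sigma^2u^2\tau_1/2}$, the number $c_{2k}$ is $(2k-1)!!\,\sigma^{2k}$ times the $k$-th cumulant of $\tau_1$. For $k\ge2$, the latter is the $k$-th moment of a nonzero L\'evy measure on $(0,\infty)$. Hence
\[
c_2=\sigma^2,\qquad c_4=3\sigma^4\kappa,\qquad c_6>0,\qquad c_8>0 .
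\]

With $\delta:=T/n$, the observations are
\[
Y_j:=X_{j\delta}+\eps_j,\qquad j=0,\dots,n,
\]
where the $\eps_j$ are centered, i.i.d., and independent of $X$, with $\bbe\eps_0^8<\infty$. We write $m_k:=\bbe\eps_0^k$. These moment conditions are weaker than those of FL, and the noise is allowed to be asymmetric or identically zero.

Throughout, $K$ is an integer with $1\le K\le(n+1)/2$, which says that each of the $K$ sparse grids contains an increment. We set
\[
h:=K\delta,\qquad \eta:=\frac1K+\frac Kn .
\]
The constants implied by $O(\cdot)$ depend only on the laws of $X_1$ and $\eps_0$, and never on $n$, $K$, or $T$.

\section{Two-Scales Estimators}\label{Estimators}

The $i$-th sparse grid, $i=1,\dots,K$, consists of the indices congruent to $i-1$ modulo $K$. It contains $n_i:=\lfloor(n-i+1)/K\rfloor$ increments and spans a time $Kn_i\delta$. For $0\le j\le n-K$ with $j\equiv i-1\pmod K$, put $w_j:=n/(Kn_i)$. Since $0\le n-Kn_i\le2K$ and $n_i\ge1$, we have $n\le3Kn_i$, and so
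\begin{equation}\label{Weights}
1\le w_j\le1+\frac{6K}{n},\qquad \sum_{j=0}^{n-K}w_j=n .
\end{equation}
For $p\in\{2,4\}$, the sparse and the full realized variations are
\[
S_p:=\sum_{j=0}^{n-K}w_j(Y_{j+K}-Y_j)^p,\qquad V_p:=\sum_{j=0}^{n-1}(Y_{j+1}-Y_j)^p .
\]
In this notation, the averaged estimators of FL are
\begin{equation}\label{OneScale}
\hat\sigma^2_{n,K}:=\frac{S_2}{KT},\qquad \hat\kappa_{n,K}:=\frac{S_4}{3\sigma^4KT}-h .
\end{equation}
As in their theorems, $\sigma$ is treated as known when $\kappa$ is estimated.

\subsection{The bias correction}

For $K\ge2$, the bias corrected estimators of FL are
\[
\hat{\bar\sigma}^2_{n,K}:=\frac{S_2-V_2}{(K-1)T},\qquad
\hat{\bar\kappa}_{n,K}:=\frac{S_4-V_4}{3\sigma^4(K-1)T}-\frac{2V_2}{n\sigma^2}-(K-1)\delta .
\]
They have a common form. Let $f_t(y):=\bbe(y+X_t)^p$, that is,
\[
f_t(y)=y^2+\sigma^2t\quad(p=2),\qquad f_t(y)=y^4+6\sigma^2t\,y^2+3\sigma^4t(\kappa+t)\quad(p=4),
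\]
and define
\[
S_p':=\sum_{j=0}^{n-1}f_{h-\delta}(Y_{j+1}-Y_j).
\]
Substituting $n(h-\delta)=(K-1)T$ gives the exact identities
\begin{equation}\label{Key}
\hat{\bar\sigma}^2_{n,K}-\sigma^2=\frac{S_2-S_2'}{(K-1)T},\qquad
\hat{\bar\kappa}_{n,K}-\kappa=\frac{S_4-S_4'}{3\sigma^4(K-1)T}.
\end{equation}
Because $X$ has stationary independent increments,
\begin{equation}\label{Semigroup}
\bbe f_{h-\delta}(y+X_\delta)=f_h(y)=\bbe(y+X_h)^p .
\end{equation}
Together with \eqref{Weights}, this shows that $\bbe S_p'=\bbe S_p$. Both estimators are therefore unbiased, and their variances are their mean-squared errors.

\subsection{Variance expansions and selection of $K$}

Let $e$ and $g$ be as in the Introduction. With $v:=\sigma^2h+2m_2$, the variance of $Y_K-Y_0$, define
\begin{align}
9\sigma^8P(h)&:=c_8+12c_6v+36c_4v^2+\frac23\left(16c_2c_6+34c_4^2+96c_2c_4v+72c_2^2v^2\right)h\nonumber\\
&\quad+36c_2^2c_4h^2+\frac{48}{5}c_2^4h^3 .\label{DefP}
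\end{align}
Thus $P(h)=P_0+P_1h+P_2h^2+\frac{32}{5}h^3$ has positive coefficients, and
\begin{align*}
9\sigma^8P_0&=c_8+24m_2c_6+144m_2^2c_4,\\
9\sigma^8P_1&=\tfrac{68}{3}(c_2c_6+c_4^2)+272m_2c_2c_4+192m_2^2c_2^2 .
\end{align*}
The following is our main result. Its proof is given in Appendix \ref{PrfMain}.

\begin{thrm}\label{Main}
Uniformly in $n$, $K$, and $T$,
\begin{align}
\Var(\hat\sigma^2_{n,K})&=\Big(1+O\Big(\frac Kn\Big)\Big)\left\{\frac{3\sigma^4\kappa}{T}+\frac{4\sigma^4K}{3n}+\frac{2\sigma^4}{3Kn}+\frac{8\sigma^2m_2}{KT}+\frac{4n\,m_4}{K^2T^2}\right\},\label{Va}\\
\Var(\hat\kappa_{n,K})&=(1+O(\eta))\left\{\frac{P(h)}{T}+\frac{n\,(e+2g)}{9\sigma^8K^2T^2}\right\},\label{Vb}
\end{align}
and, for $K\ge2$,
\begin{align}
\Var(\hat{\bar\sigma}^2_{n,K})&=(1+O(\eta))\left\{\frac{3\sigma^4\kappa}{T}+\frac{4\sigma^4K}{3n}+\frac{8n\,m_2^2}{K^2T^2}\right\},\label{Vc}\\
\Var(\hat{\bar\kappa}_{n,K})&=(1+O(\eta))\left\{\frac{P(h)}{T}+\frac{2n\,(e-2g)}{9\sigma^8K^2T^2}\right\}.\label{Vd}
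\end{align}
Moreover, $e-2g>0$ whenever $m_2>0$.
\end{thrm}

We now turn to the choice of $K$. Both \eqref{Vc} and \eqref{Vd} can be written as
\begin{equation}\label{Common}
T\cdot{\rm MSE}=(1+O(\eta))\Big\{Q(h)+\frac{\beta}{Kh}\Big\},\qquad Q(h)=Q_0+Q_1h+\cdots .
\end{equation}
Here $Q(h)=3\sigma^4\kappa+\frac43\sigma^4h$ and $\beta=8m_2^2$ for the volatility, while $Q=P$ and $\beta=2(e-2g)/(9\sigma^8)$ for the kurtosis.

\begin{coro}\label{Optimal}
Suppose that $m_2>0$, and let $T\to\infty$, $\delta\to0$, $K\to\infty$, and $K/n\to0$. Then, for either bias corrected estimator,
\[
{\rm MSE}\ge\frac{Q_0}{T}+(1+o(1))\,\frac{3}{2T}\left(2\beta Q_1^2\delta\right)^{1/3}.
\]
Equality holds, with a suitable $o(1)$ term, if and only if $K\sim K^*:=(2\beta/Q_1)^{1/3}\delta^{-2/3}$. For the two estimators, these values are
\[
K^*_\sigma=n^{\frac23}\left(\frac{12m_2^2}{\sigma^4T^2}\right)^{\frac13},\qquad
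K^*_\kappa=n^{\frac23}\left(\frac{4(e-2g)}{9\sigma^8P_1T^2}\right)^{\frac13}.
\]
\end{coro}

\begin{remk}
The value $K^*_\sigma$ is the one that \citet{ZMA} obtain for a continuous process with constant volatility. The jumps add the term $3\sigma^4\kappa/T$ to the error, but do not move the optimum.
\end{remk}

\section{Comparison and Numerical Evidence}\label{Compare}

In this section, we show that the changes made to the statements of FL are necessary. In the examples, the noise is $\mathcal N(0,\varrho^2)$ with $\varrho>0$, so that $e=1536\varrho^8$ and $g=312\varrho^8$.

\begin{enumerate}
\item Multiplying out \eqref{Va} gives the remainder $O(K^2/n^2+K/(nT)+1/(KT^2))$, which is exactly that of their Theorem 4.3. That theorem has one further term, $4\sigma^4/(3n)$. It must be deleted, because for $K=1$ and $T=n^{3/4}$ the remainder is $O(n^{-3/2})$.

\item Their Proposition 4.5 omits $3\sigma^4\kappa/T$ from \eqref{Vc}, and has $4(m_4+m_2^2)$ in place of $8m_2^2$. Take $T=n^{1/2}$. For $K\sim n^{1/3}$, it gives a variance $O(n^{-2/3})$, whereas the variance is asymptotic to $3\sigma^4\kappa\,n^{-1/2}$. For $K\sim n^{1/8}$, the noise term dominates, and the printed one is twice too large.

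\item Their Theorem 4.6 states that $\Var(\hat\kappa_{n,K})=\frac{64}{5}T^2K^3/n^3+O(T^2K^2/n^3)$. For $T=n^{1/2}$ and $K\sim n^{3/4}$, formula \eqref{Vb} gives $\Var(\hat\kappa_{n,K})\sim\frac{32}{5}h^3/T=\frac{32}{5}T^2K^3/n^3$.

\item Their Theorem 4.7 is \eqref{Printed}. Take $T=n^{1/2}$ and apply \eqref{Vd}. For $K\sim n^{3/4}$, the first term of \eqref{Printed} dominates, and its constant should be $32/5$. For $K\sim n^{1/8}$, the second dominates, and $e$ should be $e-2g=912\varrho^8$. For $K$ of order $\delta^{-4/5}=n^{2/5}$, as recommended by FL, both terms are $O(n^{-4/5})$, but the variance is asymptotic to $P_0\,n^{-1/2}$.
\end{enumerate}

The two discrepancies in the constants can be located. In the proof of their Theorem 4.6, the coefficient of the term $A^{(2)}$ should be $24/45$ instead of $312/45$. In the covariances between scales, an interior long increment shares an endpoint with four short increments, and the noise contribution of only two is counted.

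The simulations of FL support the corrected formula \eqref{Vc}. For $\sigma=0.02$, $\kappa=0.3$, and $T=252$, the term $3\sigma^4\kappa/T$ and the delta method suggest a mean-squared error for $\sigma$ of about $3\sigma^2\kappa/(4T)=3.571\times10^{-7}$. Their Table 2 reports $3.568\times10^{-7}$ for the data-driven estimator $\hat\sigma_3''$ at the highest frequency. This comparison plays no role in the proofs.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{Main}.}\label{PrfMain}

Any square integrable function $Z$ of the independent pair $(X,\eps)$ can be written as $Z=\bbe Z+A+N+R$, where
\[
A:=\bbe[Z\,|\,X]-\bbe Z,\qquad N:=\bbe[Z\,|\,\eps]-\bbe Z .
\]
We call $A$, $N$, and $R$ the signal, noise, and interaction parts of $Z$. They are linear in $Z$. By independence, $\bbe[R\,|\,X]=\bbe[R\,|\,\eps]=0$ and $\bbe(AN)=0$. Thus, with $\|\cdot\|$ the $L^2$ norm,
\begin{equation}\label{Anova}
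\Var(Z)=\|A\|^2+\|N\|^2+\|R\|^2 .
\end{equation}

Fix $p\in\{2,4\}$. Let $A_j,N_j,R_j$ be the parts of $Z_j:=(Y_{j+K}-Y_j)^p$, and let $A_j',N_j',R_j'$ be those of $Z_j':=f_{h-\delta}(Y_{j+1}-Y_j)$. Then $S_p=\sum w_jZ_j$ and $S_p'=\sum Z_j'$. By the definition of $f_t$,
\begin{equation}\label{Cond}
Z_0'\ \text{ is }\ \bbe[Z_0\,|\,X_\delta,\eps_0,\eps_K]\ \text{ with $\eps_K$ replaced by $\eps_1$.}
\end{equation}
For the signal and the interaction, we set
\[
\gamma(s):=\Var\big(\bbe[Z_0\,|\,X_s]\big)\quad(0\le s\le h),\qquad
\Gamma:=\sum_{|r|<K}\gamma(h-|r|\delta),\qquad \rho:=\|R_0\|^2 .
\]
For the noise, consider the symmetric kernel $H(a,b):=f_h(b-a)-\bbe f_h(\eps_1-\eps_0)$, and write
\[
H(a,b)=\phi(a)+\phi(b)+D(a,b),\qquad \phi(a):=\bbe H(a,\eps_0).
\]
We have $\bbe\phi(\eps_0)=0$, and $\bbe D(a,\eps_0)=0$ for every $a$. Hence the variables $\phi(\eps_l)$ and $D(\eps_j,\eps_k)$, $j<k$, are mutually orthogonal. Let
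\[
g_h:=\|\phi(\eps_0)\|^2,\qquad d_h:=\|D(\eps_0,\eps_1)\|^2,
\]
and let $g_0,d_0$ be the same quantities for $f_0(y)=y^p$. The next lemma contains all the moment calculations.

\begin{lmma}\label{Moments}
For $p=2$, we have $g_h=m_4-m_2^2$, $d_h=4m_2^2$, $\rho=8\sigma^2m_2h$, and
\begin{equation}\label{Gam2}
\frac{\Gamma}{Kh}=3\sigma^4\kappa+\frac{4\sigma^4h}{3}+\frac{2\sigma^4h}{3K^2}.
\end{equation}
For $p=4$, we have $g_0=g$, $d_0=e-2g$, and
\begin{equation}\label{Gam4}
1\le\frac{\Gamma}{9\sigma^8KhP(h)}\le1+\frac{5}{2K}.
\end{equation}
In both cases, $d_0>0$ if $m_2>0$, and
\begin{equation}\label{Small}
K^2\gamma(\delta)\le\Gamma,\qquad \rho+|g_h-g_0|+|d_h-d_0|=O(\Gamma/K),\qquad g_0=O(d_0).
\end{equation}
\end{lmma}

\noindent\textbf{Proof.}
The cumulants of $X_s$ are $c_ks$, and the odd ones vanish. Expressing moments through cumulants gives
\begin{align*}
\Var(X_s^2)&=c_4s+2c_2^2s^2,\qquad \Cov(X_s^4,X_s^2)=c_6s+14c_2c_4s^2+12c_2^3s^3,\\
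\Var(X_s^4)&=c_8s+(28c_2c_6+34c_4^2)s^2+204c_2^2c_4s^3+96c_2^4s^4 .
\end{align*}
Put $\xi:=\eps_K-\eps_0$, a symmetric variable, so that $Z_0=(X_h+\xi)^p$.

For $p=2$, we have $\phi(a)=a^2-m_2$, $D(a,b)=-2ab$, $R_0=2X_h\xi$, and $\gamma(s)=\Var(X_s^2)$. The stated values follow, since $\sum_{|r|<K}(K-|r|)=K^2$ and $\sum_{|r|<K}(K-|r|)^2=K(2K^2+1)/3$. In particular, $\rho=O(h)=O(\Gamma/K)$.

For $p=4$, orthogonality at $h=0$ gives $g=g_0$ and $e=2g_0+d_0$. The variable $X_h-X_s+\xi$ is symmetric, independent of $X_s$, and has variance $v-c_2s$. Therefore $\bbe[Z_0\,|\,X_s]=X_s^4+6(v-c_2s)X_s^2+{\rm const}$, whose variance is
\begin{align*}
\gamma(s)&=(c_8+12c_6v+36c_4v^2)\,s+(16c_2c_6+34c_4^2+96c_2c_4v+72c_2^2v^2)\,s^2\\
&\quad+72c_2^2c_4\,s^3+24c_2^4\,s^4 .
\end{align*}
The integral $\int_0^1x^k\,dx$ lies between its left Riemann sum and its trapezoidal sum, so
\[
\frac{2K}{k+1}\le\sum_{|r|<K}\Big(1-\frac{|r|}{K}\Big)^k\le\frac{2K}{k+1}+1,\qquad k=1,\dots,4 .
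\]
Comparison with \eqref{DefP} yields \eqref{Gam4}, and hence $h+h^2+h^3=O(\Gamma/K)$. Now $\phi$ and $D$ are affine in $h$, so that $|g_h-g_0|+|d_h-d_0|=O(h+h^2)$. Also,
\[
R_0=4X_h^3\xi+6(X_h^2-\sigma^2h)(\xi^2-2m_2)+4X_h\xi^3,
\]
so that $\rho=O(h+h^2+h^3)$. This proves the second bound in \eqref{Small}.

In both cases, $\gamma$ is a polynomial with nonnegative coefficients and no constant term. Thus $\gamma(k\delta)\ge k\gamma(\delta)$ for $1\le k\le K$, and summing gives the first bound. Finally, suppose that $d_0=0$. By continuity, $(a-b)^p=\phi(a)+\phi(b)+c$ for all $a,b$ in the support of $\eps_0$, where $c$ is a constant. Taking $a=b$ shows that $\phi=-c/2$ there. The support is then a single point, and $m_2=g_0=0$. Since $g_0$ and $d_0$ depend only on the law of $\eps_0$, this gives the remaining assertions.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{Main}.}
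We evaluate the three terms of \eqref{Anova} for $S_p$ and for $S_p-S_p'$. Statements about the latter assume $K\ge2$.

\smallskip
\emph{Signal.} Each $A_j$ is the same function of the increment of $X$ over $[j\delta,j\delta+h]$. For $|r|\ge K$, the variables $A_j$ and $A_{j+r}$ are independent. For $|r|<K$, their intervals overlap in length $h-|r|\delta$, and they are conditionally i.i.d.\ given the increment over the overlap. Their covariance is then the variance of their common conditional mean, which is $\gamma(h-|r|\delta)\ge0$. Each such lag occurs $n+O(K)$ times, so \eqref{Weights} gives
\[
\Big\|\sum w_jA_j\Big\|^2=(1+O(K/n))\,n\Gamma .
\]
The $A_j'$ are independent and, by \eqref{Cond}, have variance $\gamma(\delta)$. By \eqref{Small}, $\|\sum A_j'\|\le\sqrt{n\Gamma}/K$. The triangle inequality now gives
\[
\Big\|\sum w_jA_j-\sum A_j'\Big\|^2=(1+O(\eta))\,n\Gamma .
\]

\emph{Noise.} By \eqref{Semigroup}, both scales have the same kernel:
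\[
N_j=H(\eps_j,\eps_{j+K}),\qquad N_j'=H(\eps_j,\eps_{j+1}).
\]
For $K\le l\le n-K$, the coefficient of $\phi(\eps_l)$ is $w_l+w_{l-K}=2+O(K/n)$ in $\sum w_jN_j$, and it is $2$ in $\sum N_j'$. For the other values of $l$, at most $2K$ in number, both coefficients are $O(1)$. When $K\ge2$, no term $D(\eps_j,\eps_k)$ occurs in both sums. By orthogonality and $\sum w_j^2=n+O(K)$,
\begin{align*}
\Big\|\sum w_jN_j\Big\|^2&=(n+O(K))\,d_h+(4n+O(K))\,g_h,\\
\Big\|\sum w_jN_j-\sum N_j'\Big\|^2&=(2n+O(K))\,d_h+O(K)\,g_h .
\end{align*}

\emph{Interaction.} If $j\ne k$, then $R_j$ and $R_k$ involve either disjoint pairs of noise variables or non-overlapping increments of $X$. They are accordingly independent and centered given $X$, or independent and centered given $\eps$. In either case they are orthogonal. The same holds for the $R_j'$. By \eqref{Cond}, $R_0'$ has the law of $\bbe[R_0\,|\,X_\delta,\eps_0,\eps_K]$, so $\|R_j'\|^2\le\rho$. Therefore,
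\[
\Big\|\sum w_jR_j\Big\|^2=(n+O(K))\,\rho,\qquad \Big\|\sum w_jR_j-\sum R_j'\Big\|^2=O(n\rho).
\]

Adding the three contributions and using \eqref{Small}, we obtain
\begin{align*}
\Var(S_p)&=(1+O(K/n))\,n\,(\Gamma+d_h+4g_h+\rho)=(1+O(\eta))\,n\,(\Gamma+d_0+4g_0),\\
\Var(S_p-S_p')&=(1+O(\eta))\,n\,(\Gamma+2d_0).
\end{align*}
It remains to normalize as in \eqref{OneScale} and \eqref{Key}, and to insert the values from Lemma \ref{Moments}. Here $n/(K^2T^2)=1/(KhT)$, $h/T=K/n$, and $K^2/(K-1)^2=1+O(1/K)$. The first expression for $\Var(S_2)$ gives \eqref{Va}, the second expression for $\Var(S_4)$ gives \eqref{Vb}, and the last line gives \eqref{Vc} and \eqref{Vd}. The positivity of $e-2g$ is part of Lemma \ref{Moments}.
\hfill$\Box$

\subsection{Proof of Corollary \ref{Optimal}.}

Let $G:=Q(h)-Q_0+\beta/(Kh)$. Since $\beta$ and the coefficients of $Q$ are positive, and $h+1/(Kh)\ge2K^{-1/2}$,
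\[
\eta=\frac1K+\frac hT\le\Big(\frac1{\sqrt K}+\frac1T\Big)\Big(h+\frac1{Kh}\Big)=o(G).
\]
As $\eta\to0$, formula \eqref{Common} becomes $T\cdot{\rm MSE}=Q_0+(1+o(1))G$. With $x:=K/K^*$,
\[
G\ge Q_1K\delta+\frac{\beta}{K^2\delta}=\left(2\beta Q_1^2\delta\right)^{1/3}\Big(x+\frac1{2x^2}\Big).
\]
The last factor is at least $3/2$, and it tends to $3/2$ if and only if $x\to1$. In that case $h=O(\delta^{1/3})\to0$, so the two sides of the inequality are asymptotically equal.
\hfill$\Box$

\end{document}
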